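# Two Controlled Diffusions under Local Information: Tower-Type Lower and Upper Bounds for Discrete-Time Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the speed of discrete-time approximation for a team of two agents who control coupled diffusions over a finite horizon, each observing only its own state. The noises are independent standard Wiener processes and the initial state is deterministic. The drift and costs are bounded, Lipschitz in the state, and continuous in the actions, which range over compact metric spaces. For a fully informed controller, such assumptions give a polynomial rate. We construct one problem, smooth in the state, for which the loss of $n$-step policies decays more slowly than the reciprocal of every fixed iterated logarithm of $n$. Conversely, for every problem in the class, the loss of sampled $n$-step policies is $O((\log^* n)^{-1/6})$. The worst-case number of steps needed for accuracy $\varepsilon$ is therefore a tower of exponentials of unbounded, at most polynomial, height. No modulus of continuity in the actions is prescribed, and the example uses this freedom.

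## 1. Introduction

In this paper, we ask how far the discrete-time approximation theory for decentralized controlled diffusions can be made quantitative.

Pradhan and Yüksel [14] study approximation by piecewise constant and sampled policies under full, partial and decentralized information. In their last model, the dynamics are coupled and every agent observes its own state [14, Theorems 4.2(iii) and 5.5]. Their statements come without rates.

For fully observed models, Krylov [12] proved that holding controls constant over $n$ steps loses $O(n^{-1/6})$. Jakobsen, Picarelli and Reisinger [11] improved this to $O(n^{-1/4})$. The latter bound requires Lipschitz dependence on the state but only continuity in the action, and its constant does not depend on the compact action set. Convergent schemes for partially observed models are given in [7, 13]. We know of no published rate or lower bound for the coupled model of [14].

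We show that, under the same kind of assumptions, two agents can need a tower of exponentials many steps. The reason is that actions serve as signals. Two agents who hold well-spread random values can use the drift to probe a long code word indexed by the pair. The noisy answers are random values in an exponentially larger set, and they can index the next code word. We design a cost that forces near optimal policies to carry out this expansion repeatedly.

Several tools come from earlier work. The change of measure follows [4, 14, 16]. Layers of exponentially growing size appear in Gowers' lower bound for the regularity lemma [10], and hiding which test is applied is a standard device in multi-prover proof systems. Our codes are a variant of the random non-malleable two-source extractors of Cheraghchi and Guruswami [6, Theorem 5.11]. The upper bound iterates the weak regularity argument of Frieze and Kannan [9], in the manner of [2, 15]. Regularity-based coarsening has also been applied to discrete communication games [3].

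**Contributions and Main Results.** For two agents with unit diffusion matrices and a deterministic initial state, under (H1)–(H2) below, we prove the following.

(i) There is a time-homogeneous problem, smooth in the state, on which piecewise constant policies converge more slowly than every iterated logarithm (Theorem 2.1). Thus no amount of smoothness in the state alone yields such a rate in [14, Theorems 4.2(iii) and 5.5].

(ii) Sampled policies converge at the rate $(\log^* n)^{-1/6}$, uniformly over the data and the action spaces (Theorem 2.2). Hence tower-type growth is the true worst-case behavior.

### Notation

- $\operatorname{tow}(0)=1$, $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$, and $\log^*n=\min\{k:\operatorname{tow}(k)\ge n\}$.
- $i'$ is the agent other than $i$.
- For a process $\varphi$ on $[0,1]$, $|||\varphi|||^2=\mathbb E\int_0^1|\varphi_t|^2dt$.
- $C$ denotes positive constants that depend at most on the dimension $d$.

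## 2. Two-Agent Model with Local Information

The states $X=(X^1,X^2)\in\mathbb R^d\times\mathbb R^d$ and the cost are given by
$$dX^i_t=b^i(X_t,U_t)\,dt+dW^i_t,\qquad X_0=0,\qquad i=1,2,$$
$$\mathcal J(U)=\mathbb E^U\Big[\int_0^1c(X_t,U_t)\,dt+c_T(X_1)\Big].$$
Here $W^1,W^2$ are independent standard Wiener processes and $U_t=(U^1_t,U^2_t)\in\mathbb U^1\times\mathbb U^2$. We assume:

**(H1)** *Continuity and boundedness.* The spaces $\mathbb U^i$ are compact metric spaces. The functions $b=(b^1,b^2)$, $c$ and $c_T$ are continuous and bounded in norm by $1$.

**(H2)** *Regularity in the state.* For every fixed action, $b$, $c$ and $c_T$ are $1$-Lipschitz in $x$.

A policy is *admissible* if each $U^i$ is progressively measurable for the filtration of $X^i$. It is an *$n$-step policy* if it is also constant on each $[k/n,(k+1)/n)$. It is *sampled* if, in addition, the value of $U^i$ there depends only on $X^i_0,X^i_{1/n},\dots,X^i_{k/n}$. Let
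$$\mathcal J^*\le\mathcal J_n^{\rm pc}\le\mathcal J_n^{\rm s}$$
be the infima of the cost over these three classes. Private or common randomization does not lower them, since the randomness can be fixed at a value that is at least as good as the average. We do not use existence of optimal policies.

Solutions are defined by measure transformation. Let $X^1,X^2$ be independent Wiener processes under $Q$, with expectation $\mathbb E$. A *system* is a progressively measurable process $\varphi=(\beta,\kappa)\in\mathbb R^{2d}\times\mathbb R$ with $|\varphi|\le2$. Set
$$Z^\varphi_t=\exp\Big(\int_0^t\beta\cdot dX-\frac12\int_0^t|\beta|^2ds\Big),\qquad \mathcal J(\varphi)=\mathbb E\Big[Z^\varphi_1\Big(\int_0^1\kappa_t\,dt+c_T(X_1)\Big)\Big].$$
With $\Psi=(b,c)$, Girsanov's theorem gives $\mathcal J(U)=\mathcal J(\Psi(X,U))$. Each moment of $Z^\varphi_t$ is bounded uniformly over systems. The inequality $|e^x-e^y|\le(e^x+e^y)|x-y|$ and Cauchy–Schwarz give
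$$\mathbb E|Z_t^\varphi-Z_t^{\varphi'}|+|\mathcal J(\varphi)-\mathcal J(\varphi')|\le C\,|||\varphi-\varphi'|||.\tag{2.1}$$

**Theorem 2.1.** *There is a problem satisfying (H1)–(H2), with $d=3$, $c\ge0$ and $c_T=0$, such that:*

(i) *$b$ and $c$ are infinitely differentiable in $x$, and each derivative is bounded uniformly in $(x,u)$;*

(ii) *for all sufficiently large $n$,*
$$\mathcal J_n^{\rm pc}-\mathcal J^*\ge\exp\big(-\exp(10^{\,1+\log^*n})\big).$$

The $j$-fold iterated binary logarithm of $n$ exceeds $\operatorname{tow}(\log^*n-j-1)$. So for every fixed $j$, this loss is eventually larger than the reciprocal of that logarithm.

**Theorem 2.2.** *Suppose that (H1)–(H2) hold. Then, for every $n\ge2$,*
$$\mathcal J_n^{\rm s}-\mathcal J^*\le C(\log^*n)^{-1/6}.$$

Let $n(\varepsilon)$ be the least integer from which on $\mathcal J_n^{\rm s}-\mathcal J^*\le\varepsilon$ for all problems satisfying (H1)–(H2) with $d=3$. For small $\varepsilon$, the two theorems give
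$$\operatorname{tow}\big(\lfloor C^{-1}\log\log\log(1/\varepsilon)\rfloor\big)\le n(\varepsilon)\le\operatorname{tow}\big(\lceil C\varepsilon^{-6}\rceil\big).$$

Theorem 2.1 is proved in Sections 3 and 4, and Theorem 2.2 in Section 5.

## 3. An Auxiliary Model with Hidden Tests

We first allow private inputs, a clock and terminal decisions. Section 4 removes all three.

### 3.1. Codes

Fix a large integer $L$. Put $\theta=\exp(-9^L)$, and let $B$ be the least odd integer with $B\ge\theta^{-6}$. Define
$$m_1=B^2,\qquad m_{\ell+1}=3^{m_\ell},\qquad k_\ell=m_\ell^4.$$
Let $A_0$ be a set with $m_1^8$ elements. For $\ell\ge1$, let $A_\ell$ consist of the vectors of length $k_\ell$ whose entries are odd integers in $[-B,B]$. Then $\log|A_{\ell-1}|\le m_\ell$ and $m_L\ge\operatorname{tow}(L)$.

A *code* at level $\ell$ is a map $\chi^\ell:A_{\ell-1}^2\to\{\pm1\}^{k_\ell}$. Write $\chi^\ell_0\equiv1$ and
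$$F^\ell(x,y,a)=\operatorname{sgn}\langle a,\chi^\ell(x,y)\rangle,\qquad a\in A_\ell.$$
The inner product is odd, so it never vanishes. For a subprobability measure $\mu$ on $A_{\ell-1}^2$, set
$$\delta_\mu(x)=\max_{a\in A_\ell,\ \tilde x\in A_{\ell-1},\ 0\le j\le k_\ell}\Big|\sum_{y,\tilde y}\mu(y,\tilde y)F^\ell(x,y,a)\chi^\ell_j(\tilde x,\tilde y)\Big|\le1.$$

**Lemma 3.1.** *There is a code $\chi^\ell$ with the following property. Let $\nu$ and $\mu$ be subprobability measures on $A_{\ell-1}$ and $A_{\ell-1}^2$. If all atoms of $\nu$ and of the first marginal of $\mu$ are at most $m_\ell^{-8}$, then*
$$\sum_x\nu(x)\delta_\mu(x)\le\eta_\ell:=CB/m_\ell^2.$$

**Proof.** This is proved in Section 7. ◇

Fix such codes, and note that $m_\ell\eta_\ell\le C\theta^2$.

### 3.2. The team problem

Split $[2/3,5/6)$ into consecutive intervals $I_1,\dots,I_L$ of length $\tau=1/(6L)$. The agents receive independent uniform inputs
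$$s^i=(a^i_0,e^i)\in A_0\times\mathbb Z_{2L}.$$
Through a fixed bijection, $e^1+e^2$ selects a *test* $(\ell,i)\in\{1,\dots,L\}\times\{1,2\}$.

Agent $i$ observes $s^i$ and a scalar process $Y^i$, and may randomize privately. During each $I_\ell$ it chooses, non-anticipatively, a *probe*
$$(x^i_t,j^i_t)\in A_{\ell-1}\times\{1,\dots,k_\ell\}.$$
At time $1$ it gives *answers* $a^i_\ell\in A_\ell$ for $1\le\ell\le L$.

Under test $(\ell,i)$, the process $Y^i$ has drift
$$\beta_t=\chi^\ell_{j^i_t}(x^i_t,x^{i'}_t)\qquad(t\in I_\ell).$$
There is no other drift, and the two noises are independent standard Wiener processes. The payoff is $\theta^\ell F$, where
$$F=F^\ell(a^i_{\ell-1},a^{i'}_{\ell-1},a^i_\ell).$$
If $R_{\ell,i}$ is the mean of $F$ under this test, a strategy $\pi$ has value
$$V(\pi)=\frac1{2L}\sum_{\ell,i}\theta^\ell R_{\ell,i}.$$
Put $V^*=\sup_\pi V(\pi)$ and $\varepsilon_L=\theta^{L+1}/(2L)$.

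Under the reference measure $Q$, the $Y^i$ are independent Wiener processes, independent of the inputs. When a test is under discussion, $Q$ and $\mathbb E$ are conditioned on it. This does not change the law of either agent's own variables.

Since $\beta_t=\pm1$, the variable $H=\int_{I_\ell}\beta\,dY^i$ has law $N(0,\tau)$ under $Q$, for every strategy. Moreover $R_{\ell,i}=\mathbb E[Fe^{H-\tau/2}]$. Define
$$R^*=\mathbb E[\operatorname{sgn}(H)e^{H-\tau/2}],\qquad\mathcal M=\{F\ne\operatorname{sgn}H\}.$$
The number $R^*$ depends only on $\tau$, and
$$e^{\tau/2}(R^*-R_{\ell,i})=2\,\mathbb E\big[|e^H-1|1_{\mathcal M}\big]-\mathbb EF.\tag{3.1}$$

**Lemma 3.2.** *If $V(\pi)\ge V^*-\varepsilon_L$, then $\sum_{i=1}^2(R^*-R_{\ell,i})\le C\theta$ for every $\ell$.*

**Proof.** We modify $\pi$. The probes before $I_\ell$ are kept. Each agent computes its answers at levels below $\ell$ using private Wiener increments in place of its observations from the start of $I_\ell$ onward. Under tests at those levels, the replaced observations are pure noise, so their payoffs keep their means. The answers $a^i_{\ell-1}$ are now known when $I_\ell$ starts.

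Split $I_\ell$ into $k=k_\ell$ equal parts. On part $j$, each agent $i$ uses the probe $(a^i_{\ell-1},j)$. Let $\xi_j$ be its observed increment there, divided by $\sqrt{\tau/k}$. The $j$th entry of its answer $a^i_\ell$ is an odd integer in $[-B,B]$ nearest to $\sqrt B\xi_j$.

Consider test $(\ell,i)$ and put $\chi=\chi^\ell(a^i_{\ell-1},a^{i'}_{\ell-1})$. Under $Q$, the $\xi_j$ are independent standard Gaussians, independent of $\chi$, and $H=\sqrt{\tau/k}\,\langle\xi,\chi\rangle$. The entries of $a^i_\ell/\sqrt B-\xi$ are independent and centered, with variance at most $C/B$. Therefore
$$Q(\mathcal M)\le Q\Big(\frac{|\langle\xi,\chi\rangle|}{\sqrt k}\le B^{-1/3}\Big)+Q\Big(\frac{|\langle a^i_\ell/\sqrt B-\xi,\chi\rangle|}{\sqrt k}>B^{-1/3}\Big)\le CB^{-1/3}.$$
By Cauchy–Schwarz, both new means at level $\ell$ are at least $R^*-CB^{-1/6}\ge R^*-C\theta$. Near optimality of $\pi$ now gives
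$$\theta^\ell\sum_i(R^*-C\theta-R_{\ell,i})-4\sum_{\ell'>\ell}\theta^{\ell'}\le\theta^{L+1},$$
which proves the claim. ◇

### 3.3. Near optimal strategies need many steps

**Proposition 3.3.** *Let $L$ be sufficiently large and $n\le m_L$. If the probes of $\pi$ are constant on each set $I_L\cap[k/n,(k+1)/n)$, then $V(\pi)<V^*-\varepsilon_L$.*

**Proof.** Suppose that $V(\pi)\ge V^*-\varepsilon_L$. Given $e^i$, call a value $a$ of $a^i_\ell$ *heavy* if
$$Q(a^i_\ell=a\mid e^i)>m_{\ell+1}^{-8},$$
and *light* otherwise. Put $q_\ell=\max_iQ(a^i_\ell\text{ is heavy})$ and $u_\ell=q_\ell+\theta$. Then $u_0=\theta$.

Fix a test $(\ell,i)$. Write $\mathsf x=a^i_{\ell-1}$, $\mathsf y=a^{i'}_{\ell-1}$ and $\mathsf a=a^i_\ell$. Let $\mathcal L$ be the event that $\mathsf x$ and $\mathsf y$ are both light, so that $Q(\mathcal L^c)\le2q_{\ell-1}$. Given $(e^1,e^2)$, the variables of the two agents are independent under $Q$. We apply Lemma 3.1 under this conditioning and then average.

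**Step 1: The signs of $F$ and $H$ usually agree.** The case $j=0$ of Lemma 3.1 gives $|\mathbb E[F1_{\mathcal L}]|\le\eta_\ell$. Thus $|\mathbb EF|\le Cu_{\ell-1}$ for both tests at level $\ell$. By (3.1) and Lemma 3.2,
$$\mathbb E\big[|e^H-1|1_{\mathcal M}\big]\le Cu_{\ell-1}.$$
Each of $|H|$ and $|e^H-1|$ is at most $z$ with probability at most $Cz/\sqrt\tau$. Consequently every event $\mathcal E$ satisfies
$$\min\big\{\mathbb E[|H|1_{\mathcal E}],\ \mathbb E[|e^H-1|1_{\mathcal E}]\big\}\ge C^{-1}\sqrt\tau\,Q(\mathcal E)^2.\tag{3.2}$$
In particular, $Q(\mathcal M)^2\le Cu_{\ell-1}/\sqrt\tau$. We also have
$$|H|1_{\mathcal E}\le FH1_{\mathcal E\cap\mathcal L}+2|H|1_{\mathcal M}+|H|1_{\mathcal L^c}.$$
Take expectations, apply Cauchy–Schwarz to the last two terms, and use (3.2). This gives the implication
$$\mathbb E[FH1_{\mathcal E\cap\mathcal L}]\le C\theta\quad\Longrightarrow\quad Q(\mathcal E)\le CL\,u_{\ell-1}^{1/8}.\tag{3.3}$$

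**Step 2: Heavy answers are rare.** Let $\mu_t$ be the law of $(\mathsf y,x^{i'}_t)$ restricted to light $\mathsf y$. Let $\mathbb E_{i'}$ integrate out the variables of agent $i'$. For deterministic $x$ and $a$, stochastic Fubini gives
$$\begin{aligned}\Xi(x,a)&:=\mathbb E_{i'}\big[F^\ell(x,\mathsf y,a)1_{\{\mathsf y\text{ light}\}}H\big]\\&=\int_{I_\ell}\sum_{y,\tilde y}\mu_t(y,\tilde y)F^\ell(x,y,a)\chi^\ell_{j^i_t}(x^i_t,\tilde y)\,dY^i_t.\end{aligned}\tag{3.4}$$
The integrand is bounded by the deterministic number $\delta_{\mu_t}(x)$. Hence $\Xi(x,a)$ is subgaussian with variance parameter $v(x)=\int_{I_\ell}\delta_{\mu_t}(x)^2dt$. Lemma 3.1 gives
$$\mathbb E[v(\mathsf x)1_{\{\mathsf x\text{ light}\}}]\le\eta_\ell.$$
There are at most $m_{\ell+1}^8$ heavy values of $\mathsf a$. The subgaussian maximal inequality, with $0/0=0$, yields
$$\mathbb E\max_{x,\ a\text{ heavy}}\frac{\Xi(x,a)^2}{v(x)}\le C\log\big(2|A_{\ell-1}|m_{\ell+1}^8\big)\le Cm_\ell.$$
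For $\mathcal E=\{\mathsf a\text{ heavy}\}$, Cauchy–Schwarz now gives
$$\mathbb E[FH1_{\mathcal E\cap\mathcal L}]=\mathbb E\big[\Xi(\mathsf x,\mathsf a)1_{\mathcal E}1_{\{\mathsf x\text{ light}\}}\big]\le C\sqrt{m_\ell\eta_\ell}\le C\theta.$$
By (3.3), $u_\ell\le CL\,u_{\ell-1}^{1/8}$.

**Step 3: The last level.** Take $\ell=L$. The interval $I_L$ splits into at most $n$ intervals $J$ on which the probes, and hence $\mu_t=\mu_J$, are constant. By (3.4),
$$|\Xi(x,a)|\le\sum_J\delta_{\mu_J}(x)\,|\Delta_JY^i|\qquad\text{for all }x,a,$$
where $\Delta_JY^i$ is the increment over $J$. Lemma 3.1 and Cauchy–Schwarz give
$$\mathbb E[FH1_{\mathcal L}]\le\sum_J\sqrt{\eta_L|J|}\le\sqrt{n\eta_L}\le C\theta.$$
So (3.3) applies to the whole sample space, and $1\le CL\,u_{L-1}^{1/8}$. Iterating Step 2, we obtain
$$1\le(CL)^{8/7}\theta^{8^{-L}}=(CL)^{8/7}\exp\big(-(9/8)^L\big).$$
This is false for large $L$. ◇

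## 4. Slow Convergence of Piecewise Constant Policies

We now prove Theorem 2.1. Write $X^i=(S^i,Y^i)\in\mathbb R^2\times\mathbb R$. The process $S=(S^1,S^2)$ will have no drift. On the rare event that it travels far, it moves almost along a straight line. Its direction then supplies the inputs, and its distance from the origin supplies the clock.

### 4.1. The problem

We use one copy of Section 3 for every $L\ge L_0$, where $L_0$ is a large absolute constant. Let $\mathbb U_L$ be the finite set of lists containing one probe and one answer for each of the $L$ levels. Both action spaces equal the compact metrizable space $\prod_{L\ge L_0}\mathbb U_L$.

For each $L$, put
$$\rho=\exp(10^L),\qquad r=r_L=\rho^3,\qquad N=2L|A_0|.$$
For $L_0$ large, we have $N\le\rho$, $\varepsilon_L\ge\rho^{-1/2}$ and $2r_{L-1}\le\rho$.

Assign to the $N$ inputs equally spaced points $z(s^i)$ on the circle of radius $r/\sqrt2$. For $s=(s^1,s^2)$, put $z_s=(z(s^1),z(s^2))\in\mathbb R^4$. These points have norm $r$ and mutual distances at least $\rho^2$. If $s$ selects a test at level $\ell$, let $\Gamma_s=\{tz_s:t\in I_\ell\}$. The identity
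$$|tz_s-t'z_{s'}|^2=(t-t')^2r^2+tt'|z_s-z_{s'}|^2$$
shows that, for $s'\ne s$, the whole ray through $z_s$ stays at distance more than $6\rho$ from $\Gamma_{s'}$.

For $E\subset\mathbb R^4$, let $\zeta_E$ be the indicator of the $2\rho$-neighborhood of $E$, mollified at scale $\rho$. It equals $1$ within distance $\rho$ of $E$ and vanishes beyond distance $3\rho$. Its derivatives of order $k$ are $O(\rho^{-k})$.

**Drift.** For every $L$, and every $s$ selecting a test $(\ell,i)$, add to the drift of $Y^i$ the term
$$\zeta_{\Gamma_s}(S)\,\chi^\ell_{j^i}(x^i,x^{i'}).$$
Here the level-$\ell$ probes are read from the $L$th components of the current actions. All these terms have disjoint supports. Those belonging to $L$ are supported in $\{0.65r\le|S|\le r\}$.

**Cost.** Let $v_s(u)\in[-1,1]$ be the payoff of Section 3 for the inputs $s$ and the answers in the $L$th components of $u$. Put
$$g_L(S,u)=e^{-0.6r^2}N^{-2}\sum_se^{z_s\cdot S-r^2/2}\,\zeta_{\{z_s\}}(S)\,v_s(u),\qquad c=\frac12-\sum_{L\ge L_0}g_L.$$
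The derivatives of $g_L$ of order $k$ are $O(r^ke^{-r^2/20})$, and $g_L$ is supported in $\{r/2\le|S|\le2r\}$. All sums are locally finite in $S$, and each term depends on a single component of the actions. So for $L_0$ large, $\sum_L|g_L|\le1/2$, and (H1), (H2) and Theorem 2.1(i) hold.

### 4.2. Comparison with the auxiliary model

Write $G_L(U)=\mathbb E^U\int_0^1g_L(S_t,U_t)\,dt$ and
$$\Lambda_L=e^{-0.6r^2}\int_0^1e^{-r^2(1-t)/2}dt\in\big[r^{-2}e^{-0.6r^2},\ e^{-0.6r^2}\big].$$

A policy $U$ and a time $t\ge1-1/r$ define a strategy $\pi_t(U)$ in the $L$th auxiliary problem. On input $s^i$, agent $i$ generates $S^i$ as a private Wiener process with drift $z(s^i)$ and runs $U^i$ on $(S^i,Y^i)$. It reads its probes from the $L$th component of the action. It reads its answers from that component at time $t$.

**Lemma 4.1.** *For every admissible $U$, we have $|G_L(U)|\le\Lambda_L$ and*
$$\inf_{t\ge1-1/r}V(\pi_t(U))-C/\rho\ \le\ G_L(U)/\Lambda_L\ \le\ \sup_{t\ge1-1/r}V(\pi_t(U))+C/\rho.$$

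**Proof.** Let $Q^s$ be the measure under which $S_t-tz_s$ and $Y$ are independent Wiener processes. Let $Z$ be the Girsanov density of $U$. It involves stochastic integrals only against $Y$, so it is also a $Q^s$-martingale. The Cameron–Martin formula gives
$$G_L(U)=e^{-0.6r^2}\int_0^1e^{-r^2(1-t)/2}N^{-2}\sum_s\mathbb E^s\big[Z_t\,\zeta_{\{z_s\}}(S_t)\,v_s(U_t)\big]dt.$$
This proves the first claim. The times $t<1-1/r$ carry a fraction at most $Ce^{-r/2}$ of the weight.

With $Q^s$-probability at least $1-C/\rho^2$, we have $\sup_t|S_t-tz_s|\le\rho-1$. On this event, $\zeta_{\{z_s\}}(S_t)=1$ for $t\ge1-1/r$. Also, the actual drift equals the drift of the test selected by $s$, except possibly at two kinds of times:

- times $t\le2\rho/r$, when terms with smaller $L$ may act;
- times within $4\rho/r$ of an endpoint of $I_\ell$.

The two drifts therefore differ by at most $C/\rho$ in $L^2(dt\otimes Q^s)$. As in (2.1), the two densities differ by at most $C/\rho$ in $L^1(Q^s)$. Hence, for $t\ge1-1/r$, the average over $s$ in the display is within $C/\rho$ of $V(\pi_t(U))$. ◇

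**Proof of Theorem 2.1(ii).** Let $L=\log^*n\ge L_0$, so that $n\le m_L$. Let $U$ be any $n$-step policy. Proposition 3.3 and Lemma 4.1 give
$$G_L(U)\le\Lambda_L(V^*-\varepsilon_L+C/\rho).$$

Choose a strategy $\pi$ with $V(\pi)\ge V^*-1/\rho$. Replace its observations after time $5/6$ by private noise, and then fix all private randomness favorably. We may thus assume that $\pi$ is deterministic and knows its answers at time $5/6$.

Define $U'$ by changing only the $L$th component of $U$. At time $2/3$, agent $i$ chooses the input $s^i$ for which $\frac23z(s^i)$ is nearest to $S^i_{2/3}$, and then follows $\pi$. Under $Q^s$, this decoding fails with probability at most $C/\rho^2$. By Lemma 4.1,
$$G_L(U')-G_L(U)\ge\Lambda_L(\varepsilon_L-C/\rho)\ge\Lambda_L\varepsilon_L/2.$$

The terms with $L'>L$ change by at most $2\sum_{L'>L}\Lambda_{L'}\le e^{-0.7r^2}$ in total.

For the terms with $L'<L$, the relevant action components are unchanged as functionals of the path. The two densities agree until $|S|$ reaches $0.65r$, and these terms vanish unless $|S_t|\le0.05r$. Under both policies, $S$ is a Wiener process. So their total change is at most $Q(\Phi\ge1.25r)$, where
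$$\Phi=\sup_{0\le t'\le t\le1}\big(|S_{t'}|+|S_t-S_{t'}|\big).$$
This is the supremum of a centered Gaussian process with variances at most $1$. The Borell–TIS inequality [1, Theorem 2.1.1] states that $Q(\Phi\ge\mathbb E\Phi+y)\le e^{-y^2/2}$ for $y>0$. Since $1.25^2/2>0.7$, the change is at most $e^{-0.7r^2}$.

Combining these estimates,
$$\mathcal J(U)-\mathcal J^*\ge\mathcal J(U)-\mathcal J(U')\ge\Lambda_L\varepsilon_L/2-2e^{-0.7r^2}\ge e^{-r^2}.$$
Finally, $r^2=\exp(6\cdot10^L)\le\exp(10^{L+1})$. ◇

**Remark 4.1.** Keeping only the copy $L=\log^*n$ gives the same bound for a problem with finite action sets, depending on $n$.

## 5. Uniform Near Optimality of Sampled Policies

Assume (H1)–(H2), and let $\varepsilon>0$ be smaller than a constant depending on $d$. We first bound the number of actions needed at each time, and then the number of time steps. The notation of Sections 3 and 4 is not used here.

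Let $[x]$ round each coordinate of $x$ to the nearest multiple of $\varepsilon$ in $[-1/\varepsilon,1/\varepsilon]$. On $\mathbb R^d$ it takes $M_0$ values, where $\varepsilon^{-2}\le M_0\le(3\varepsilon^{-2})^d$. Also $\|X_t-[X_t]\|_2\le C\varepsilon$.

### 5.1. Two comparison lemmas

The reference space is a product $\Omega^1\times\Omega^2$. We allow $\Omega^i$ to include private randomness known at time $0$. For a function $H$ on the product, define
$$\|H\|_{\rm op}=\sup_{\|f\|_2,\|g\|_2\le1}\mathbb E[Hfg],\qquad\|H\|_\square=\sup_{|f|,|g|\le1}\mathbb E[Hfg],$$
where $f=f(\omega^1)$ and $g=g(\omega^2)$. For vectors, take the maximum over coordinates. Expanding the trace of $(HH^*)^2$ gives
$$\|H\|_{\rm op}^4\le\|H\|_\infty^3\|H\|_\square.\tag{5.1}$$
Let $f_s,g_s$ be the martingales closed by $f,g$, with integrands $\nabla_sf,\nabla_sg$. For a square integrable progressive process $H=(H^1,H^2)$,
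$$\mathbb E\Big[fg\int_0^tH\cdot dX\Big]=\mathbb E\int_0^t\big(g_sH^1_s\cdot\nabla_sf+f_sH^2_s\cdot\nabla_sg\big)ds.\tag{5.2}$$
In particular, $\|\int_0^tH\cdot dX\|_{\rm op}^2\le C\int_0^t\|H_s\|_{\rm op}^2ds$.

Call a system *$M$-simple* if each of its coordinates has the form $\sum_{a,b\le M}k_t(a,b)p_t(a)p'_t(b)$. Here $k$ is deterministic with $|k|\le2$, and $p,p'\in[0,1]^M$ depend only on $\omega^1,\omega^2$, respectively. Multiplication by such a coordinate increases $\|\cdot\|_{\rm op}$ by a factor of at most $2M^2$.

**Lemma 5.1.** *Let $\varphi,\hat\varphi$ be systems, with $\hat\varphi$ $M$-simple and $M\ge M_0$. Suppose that $Z^\varphi(\varphi-\hat\varphi)=A+R$ for square integrable progressive processes satisfying*
$$|||A|||\le C\varepsilon,\qquad\sup_t\Big\|\int_0^tR^\beta\cdot dX\Big\|_{\rm op}+\Big|\mathbb E\int_0^1R^\kappa dt\Big|\le\alpha.$$
*Then $|\mathcal J(\varphi)-\mathcal J(\hat\varphi)|\le C\varepsilon+e^{CM^4}\alpha$.*

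**Proof.** The difference $D=Z^\varphi-Z^{\hat\varphi}$ solves
$$dD=(D\hat\beta+A^\beta+R^\beta)\cdot dX,\qquad D_0=0.$$
By linearity, $D=D'+D''$, where $D'$ has forcing $A^\beta$ and $D''$ has forcing $R^\beta$. Gronwall's inequality gives $\|D'_t\|_2\le C\varepsilon$. By (5.2),
$$\|D''_t\|_{\rm op}^2\le2\alpha^2+CM^4\int_0^t\|D''_s\|_{\rm op}^2ds,$$
so $\|D''_t\|_{\rm op}\le e^{CM^4}\alpha$. Now
$$\mathcal J(\varphi)-\mathcal J(\hat\varphi)=\mathbb E\int_0^1(A^\kappa+R^\kappa+D\hat\kappa)\,dt+\mathbb E[D_1c_T(X_1)].$$
Replacing $X_1$ by $[X_1]$ costs $C\varepsilon$ and makes the last multiplier $M$-simple. The bounds on $D'$ and $D''$ finish the proof. ◇

For an $\mathbb R^M$-valued process $w$ of one agent, put
$$\|w\|_*^2=\sup_{\|f\|_2\le1}\int_0^1|\mathbb E[w_t\cdot f]|^2dt=\Big\|\int_0^1w_t\otimes w_t\,dt\Big\|.$$
The last norm is the operator norm on $L^2(\Omega^i;\mathbb R^M)$.

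Let $K_t(a,b)=(K^1,K^2,K^0)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ be a deterministic $M\times M$ array whose three blocks have norm at most $1$. Write $K[p,p']=\sum_{a,b}K(a,b)p(a)p'(b)$.

**Lemma 5.2.** *Let $M\ge M_0$. Let $p^i,q^i$ be progressive processes of agent $i$ in the probability simplex of $\mathbb R^M$, with $\|p^i-q^i\|_*\le\varrho$. Define*
$$\varphi=K[p^1,p^2],\qquad\tilde\varphi=\big(K^1[p^1,q^2],\,K^2[q^1,p^2],\,K^0[q^1,q^2]\big).\tag{5.3}$$
*Then $|\mathcal J(\varphi)-\mathcal J(\tilde\varphi)|\le C\varepsilon+e^{CM^4}\varrho^{1/3}$.*

**Proof.** We may assume $0<\varrho\le1$. Apply Lemma 5.1 with $A=0$, and write $Z=Z^\varphi$. By (5.2), we must bound $O(M)$ terms of the following form, or its mirror image:
$$\mathbb E\int_0^1Z_sh_sw_sg_s\,ds.$$
Here $w$ is a coordinate of $p^2-q^2$, $h$ is a process of agent 1 with $|||h|||\le1$, and $g$ is a martingale of agent 2 with $\|g_1\|_2\le1$.

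Divide time into equal intervals of length $\delta\asymp\varrho^{2/3}$. Let $s'$ be the left endpoint of the interval containing $s$, and put $Z^\circ_s=\min(Z_{s'},\delta^{-1/2})$. Then
$$\|Z_s-Z^\circ_s\|_2\le C\sqrt\delta,\qquad\int_0^1\|g_s-g_{s'}\|_2^2ds\le\delta.$$
Since $h$ and $g$ are independent, replacing $Z_sg_s$ by $Z^\circ_sg_{s'}$ costs $C\sqrt\delta$.

For fixed $\omega^1$, on each interval the function $Z^\circ_sg_{s'}$ is a single element of $L^2(\Omega^2)$ of norm at most $\delta^{-1/2}$. Apply the definition of $\|\cdot\|_*$ on each interval and sum by Cauchy–Schwarz. The remaining term is at most $C\varrho/\delta$. Thus $\alpha\le CM\varrho^{1/3}$. ◇

### 5.2. Near optimality of policies with few actions

**Proposition 5.3.** *There is a sampled policy, on some finite grid, with cost at most $\mathcal J^*+C\varepsilon$, in which each $U^i_t$ takes at most $\operatorname{tow}(\lceil C\varepsilon^{-6}\rceil)$ values. The set of values may depend on $t$.*

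**Proof.** Every admissible policy is a limit, in $dt\otimes Q$-measure, of finitely valued sampled policies. To see this, round the actions to a finite net, and approximate the resulting progressive sets by sets determined by past dyadic samples. By (H1) and (2.1), we may therefore start from a finitely valued $\varepsilon$-optimal sampled policy $U$ with at least $\varepsilon^{-2}$ steps.

Let $t^-$ be the last grid time not exceeding $t$. Put $\varphi_t=\Psi([X_{t^-}],U_t)$ and $Z=Z^\varphi$. Let $\bar Z_t$ be $Z_{t^-}$ clipped to $[\varepsilon,1/\varepsilon]$. Then
$$\mathcal J(\varphi)\le\mathcal J^*+C\varepsilon,\qquad|||Z-\bar Z|||\le C\varepsilon.$$
The vector $V_t=(\bar Z_t,\bar Z_t\varphi_t)$ is a function of past samples, and $|V_t|\le2/\varepsilon$.

**Step 1: Regularity.** At each grid step, consider finite partitions of $\Omega^1$ and $\Omega^2$ into events determined by past samples. Suppose that they have at most $M$ cells, and put $\varrho=e^{-M^5}$.

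Keep refining by one event on each side as long as this raises $\|\mathbb E[V_t\mid\mathcal P]\|_2^2$ by more than $\varrho^2$, where $\mathcal P$ is the product partition. This stops with at most $M2^{4\varepsilon^{-2}\varrho^{-2}}$ cells on each side. The supremum in $\|\cdot\|_\square$ can be taken over $\pm1$-valued functions of past samples. So the final partition satisfies
$$\big\|H\,(V_t-\mathbb E[V_t\mid\mathcal P])\big\|_\square\le\varrho\|H\|_\infty\quad\text{for every }\mathcal P\text{-measurable }H.\tag{5.4}$$

Iterate this procedure at all grid steps simultaneously, starting from the partitions generated by $[X^i_{t^-}]$ and from $M=M_0$. The integrated squared norm of the conditional expectation increases and is at most $4\varepsilon^{-2}$. Within $4\varepsilon^{-6}+1$ rounds we therefore find consecutive *coarse* and *fine* partitions such that
$$|||V^{\rm f}-V^{\rm c}|||\le\varepsilon^2.$$
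The superscripts denote conditional expectations. The coarse partitions have at most $M$ cells on each side, with $M_0\le M\le\operatorname{tow}(\lceil C\varepsilon^{-6}\rceil)$. The fine partitions satisfy (5.4) with $\varrho=e^{-M^5}$.

**Step 2: The coarse system.** Put $\varphi_{\rm c}=(\bar Z\varphi)^{\rm c}/\bar Z^{\rm c}$ and $\varphi_{\rm f}=(\bar Z\varphi)^{\rm f}/\bar Z^{\rm f}$. The process
$$\bar Z^{\rm f}(\varphi_{\rm f}-\varphi_{\rm c})=(\bar Z\varphi)^{\rm f}-(\bar Z\varphi)^{\rm c}-(\bar Z^{\rm f}-\bar Z^{\rm c})\varphi_{\rm c}$$
has norm at most $C\varepsilon^2$. Hence $|||\varphi_{\rm f}-\varphi_{\rm c}|||\le C\varepsilon$. Moreover, $Z(\varphi-\varphi_{\rm c})=A+R$, where
$$A=(Z-\bar Z)(\varphi-\varphi_{\rm c})+\bar Z^{\rm f}(\varphi_{\rm f}-\varphi_{\rm c}),\qquad R=\bar Z\varphi-(\bar Z\varphi)^{\rm f}-(\bar Z-\bar Z^{\rm f})\varphi_{\rm c}.$$
Here $|||A|||\le C\varepsilon$. By (5.4) and (5.1), $\|R_t\|_{\rm op}\le C\varrho^{1/4}/\varepsilon$. Lemma 5.1 gives $|\mathcal J(\varphi)-\mathcal J(\varphi_{\rm c})|\le C\varepsilon$.

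**Step 3: Choosing representatives.** Fix a grid step, and put $G=\bar Z/\bar Z^{\rm f}$. Then $0<G\le\varepsilon^{-2}$, and (5.4) gives $\|G-1\|_\square\le\varrho/\varepsilon$.

Call a coarse cell *large* if its probability is at least $M^{-2}$. On each side, the other cells have total probability at most $1/M\le\varepsilon^2$. Give each of them an arbitrary representative.

For the large cells $a$ of agent 1 and $b$ of agent 2, draw independent representatives $\omega_a,\omega'_b$ from the conditional laws. Then reweight their joint law by
$$\prod_{a,b\text{ large}}G(\omega_a,\omega'_b)$$
and normalize. Let $K_t(a,b)$ be the mean of $\varphi_t(\omega_a,\omega'_b)$ under the reweighted law.

Fix a large pair $(a,b)$. In the numerator and denominator of this mean, replace by $1$, one at a time, the factors indexed by $(a',b')\ne(a,b)$. Each remaining factor, including $\varphi_t(\omega_a,\omega'_b)$, depends on at most one of $\omega_{a'},\omega'_{b'}$. So each replacement costs at most $C\varepsilon^{-2M^2}M^4\varrho/\varepsilon$. Since $M\ge\varepsilon^{-2}$, the total cost is at most $\varepsilon$.

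After the replacements, the denominator is $\mathbb E[G\mid a\times b]=1$. The numerator is
$$\mathbb E[G\varphi_t\mid a\times b]=\mathbb E[\varphi_{{\rm f},t}\mid a\times b].$$
Let $\hat\varphi_t$ be $K_t$ evaluated at the current pair of coarse cells. By Jensen's inequality and Step 2, $|||\hat\varphi-\varphi_{\rm c}|||\le C\varepsilon$. Thus $\mathcal J(\hat\varphi)\le\mathcal J^*+C\varepsilon$.

**Step 4: Time sharing.** A choice of representatives assigns the action $U^1_t(\omega_a)$ to cell $a$ and the action $U^2_t(\omega'_b)$ to cell $b$. There are finitely many such assignments, and the cells determine $[X_{t^-}]$. So $\hat\varphi_t$ is a convex combination, with deterministic weights, of the values of $\Psi([X_{t^-}],\cdot)$ under these assignments. At a further cost $C\varepsilon$, we may take the weights rational.

Divide each grid step in these proportions and use the assignments in turn. This defines a sampled policy $U'$ on a finer uniform grid, with at most $M$ actions per agent at each time.

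Over each original step, $\Psi([X_{t^-}],U'_t)$ and $\hat\varphi_t$ are determined by past samples and have the same integral. The two systems therefore give the same law to the original grid samples, and have the same cost. By (2.1), $\mathcal J(U')\le\mathcal J^*+C\varepsilon$. ◇

### 5.3. From few actions to few steps

**Proposition 5.4.** *Let $U$ be a sampled policy in which each $U^i_t$ takes at most $M_1$ values, and put $M=M_0M_1$. For every $n\ge\exp(\exp(M^6))$, there is a sampled $n$-step policy with cost at most $\mathcal J(U)+C\varepsilon$.*

**Proof.** Refine the grid of $U$ so that its number of steps $n_0$ is a multiple of $n$. The *type* of agent $i$ at time $t$ is $([X^i_{t^-}],U^i_t)$, numbered from $1$ to $M$. Let $p^i_t$ be its indicator vector. Then
$$\Psi([X_{t^-}],U_t)=K_t[p^1_t,p^2_t]$$
for a deterministic array $K_t$. Put $\varrho=e^{-M^5}$.

**Step 1: Classes of times.** The operator $\int p^i_t\otimes p^i_t\,dt$ has trace $1$. Let $\Pi^i$ project onto its eigenvectors with eigenvalues above $\varrho^4$. Its rank is at most $\varrho^{-4}$.

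Group the grid steps into consecutive *blocks* of length comparable to $\varrho^2$. Partition the steps of each block into *classes*, so that within a class:

- each $\Pi^ip^i_t$ varies by at most $\varrho^2$ in $L^2$;
- each entry of $K_t$ varies by at most $\varepsilon$.

Covering numbers of Euclidean balls show that $N\le\exp(\varrho^{-5})$ classes suffice in total. Replace $K_t$ by one of its values on each class.

Let $\bar p^i_t$ be the time average of $p^i$ over the class of $t$. Then $\|p^i-\bar p^i\|_*\le2\varrho^2$. Indeed, the $\Pi^i$-component is at most $\varrho^2$ at each time. For a unit vector $f$, the function $t\mapsto\mathbb E[p^i_t\cdot(1-\Pi^i)f]$ has $L^2$ norm at most $\varrho^2$, and subtracting class averages does not increase this norm.

Let $t'$ be the start of the block containing $t$, and put $q^i_t=\mathbb E[\bar p^i_t\mid X^i_{[0,t']}]$. This is a function of past samples, and it is constant on each class. We have
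$$\mathbb E[(p^i_t-q^i_t)\cdot f]=\mathbb E[p^i_t\cdot(f_t-f_{t'})]+\mathbb E[(p^i_t-\bar p^i_t)\cdot f_{t'}].$$
The first term has $L^2(dt)$ norm at most $C\varrho$. So does the second, since there are $O(\varrho^{-2})$ blocks. Thus $\|p^i-q^i\|_*\le C\varrho$. With $\tilde\varphi$ as in (5.3), Lemma 5.2 and (2.1) give
$$|\mathcal J(U)-\mathcal J(\tilde\varphi)|\le C\varepsilon.\tag{5.5}$$

**Step 2: The $n$-step policy.** Cut $[0,1]$ into *windows* of length $\delta=\lceil n^{3/4}\rceil/n$, the last possibly shorter. For the $m$th step of length $1/n$, draw a time $\sigma_m$ uniformly from the preceding window. In the first window, take $\sigma_m=0$. These draws are independent, and both agents know them.

Agent $i$ builds a *virtual path* $\tilde X^i$ on the $n_0$-grid. In step $m$, it plays $U^i_{\sigma_m}$ evaluated on this path. The *label* of a time is the pair formed by the virtual type at that time and the class of that time. Step $m$ inherits the label of $\sigma_m$. The agent keeps a first-in, first-out queue for each label, and proceeds as follows.

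- After each step, it splits its observed increment into $n_0/n$ pieces using a private Brownian bridge. It appends them to the queue for that step's label.
- At the end of each window, it extends $\tilde X^i$ across that window. Each increment is taken from the queue for the current label. If that queue is empty, it uses a private i.i.d. $N(0,I/n_0)$ sequence reserved for the label.

This defines a randomized sampled $n$-step policy $U'$.

Under $Q$, all pieces, observed or private, are i.i.d. $N(0,I/n_0)$. The index of the next piece used depends only on $\sigma$ and on the values already used. Hence the virtual paths have the law of the sampled Wiener processes, and are independent of $\sigma$.

**Step 3: The queues are short.** Fix an agent and a label. In window $k$, let $d_k$ be the virtual time carrying this label, and let $s_k$ be the total length of the real steps carrying it. For each full window after the first, given the virtual path, $s_k$ is a sum of independent $\{0,1/n\}$-valued variables with total mean $d_{k-1}$.

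By Kolmogorov's inequality, the partial sums of $s_k-d_{k-1}$ over these windows stay within $\delta$ of zero, except with probability at most $1/(n\delta^2)\le\delta^2$. Including the first and last windows, we then have
$$\Big|\sum_{l\le k}(s_l-d_l)\Big|\le3\delta\qquad\text{for all }k.$$
The private pieces used have total duration $\max_k\big(\sum_{l\le k}(d_l-s_l)\big)^+\le3\delta$. So the pieces left in the queue after each extension have total duration at most $6\delta$.

The pieces entering a queue are selected predictably, so they form an initial segment of an i.i.d. Gaussian sequence. The largest oscillation of a Wiener process on $[0,1]$ over intervals of length $6\delta$ has second moment at most $C\delta^{1/2}$. Put $\zeta=MN\delta^{1/8}$; our choice of $n$ gives $\zeta\le\varepsilon^2$. Markov's inequality and a union bound show that, outside an event of probability $C\zeta$:

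> (∗) At the end of every window, for every agent and label, the real and virtual sums of increments with that label differ by at most $2\delta^{1/8}$, and their durations differ by at most $3\delta$.

**Step 4: Comparing costs.** For $t$ in step $m$, let $K'_t,p'^i_t,q'^i_t$ be $K_{\sigma_m},p^i_{\sigma_m},q^i_{\sigma_m}$ evaluated on the virtual paths. For each fixed $\sigma$, form systems $\varphi'$ and $\tilde\varphi'$ from them as in (5.3). We make three comparisons.

*First*, by (∗), the real and virtual states differ by at most $C\zeta$ at window boundaries. The increments from the start of the current window to $t$ on the real path, and back to $\sigma_m$ on the virtual path, are $O(\sqrt\delta)$ in $L^2$. Thus (H2) and (2.1) give
$$\mathbb E_\sigma|\mathcal J(U')-\mathcal J(\varphi')|\le C\varepsilon.$$

*Second*, put $w=p^i-q^i$. Since the law of the virtual path does not depend on $\sigma$,
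$$\|p'^i-q'^i\|_*^2=\Big\|\frac1n\sum_mw_{\sigma_m}\otimes w_{\sigma_m}\Big\|.$$
The mean of this random operator is dominated by $\int w_t\otimes w_t\,dt+\delta\,w_0\otimes w_0$. Its Hilbert–Schmidt variance is at most $C/n$. Hence
$$\mathbb E_\sigma\|p'^i-q'^i\|_*^2\le C(\varrho^2+\delta+n^{-1/2})\le C\varrho^2.$$
Lemma 5.2 and Jensen's inequality give $\mathbb E_\sigma|\mathcal J(\varphi')-\mathcal J(\tilde\varphi')|\le C\varepsilon$.

*Third*, evaluate $\tilde\varphi$ on the virtual paths and $\tilde\varphi'$ on the real ones. At type $a$ and class $j$, the drift of agent 1 in both systems is the same bounded random vector
$$\sum_bK^1_j(a,b)\,q^2_j(b).$$
The analogous statement holds for agent 2. The running cost in class $j$ is $K^0_j[q^1_j,q^2_j]$ in both systems. So on (∗), the two log-densities, integrated running costs and terminal costs each differ by at most $C\zeta$. Both densities are bounded in $L^2$, and therefore
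$$|\mathbb E_\sigma\mathcal J(\tilde\varphi')-\mathcal J(\tilde\varphi)|\le C\sqrt\zeta\le C\varepsilon.$$

Together with (5.5), these comparisons give $\mathbb E_\sigma\mathcal J(U')\le\mathcal J(U)+C\varepsilon$. Fixing $\sigma$ and the private randomness favorably completes the proof. ◇

**Proof of Theorem 2.2.** By Propositions 5.3 and 5.4, $\mathcal J_n^{\rm s}-\mathcal J^*\le C\varepsilon$ whenever $n\ge\operatorname{tow}(\lceil C\varepsilon^{-6}\rceil)$. For large $n$, take $\varepsilon$ to be a suitable constant multiple of $(\log^*n)^{-1/6}$. The remaining $n$ are covered by enlarging $C$, since $|\mathcal J|\le2$. ◇

## 6. Conclusion

For two agents with local state information, unit diffusion matrices and a deterministic initial state, sampled policies converge uniformly under (H1)–(H2). The worst-case number of steps is of tower type, even for data that are smooth in the state.

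The exact height of the tower remains open: our bounds place it between orders $\log\log\log(1/\varepsilon)$ and $\varepsilon^{-6}$. The lower bound does not address data that are Lipschitz in a finite-dimensional action. The choice of representatives in Proposition 5.3 uses that there are two agents, and we make no claim of a uniform rate for three or more.

## 7. Appendix

**Proof of Lemma 3.1.** Write $m=m_\ell$, $k=m^4$ and $P=m^8$, and drop the superscript $\ell$. Choose all entries of $\chi$ independently and uniformly in $\{\pm1\}$.

**Step 1.** Replacing $a$ by $-a$ changes the sign of $F$, so the absolute value in $\delta_\mu$ can be dropped. Once a triple $(a_x,\tilde x_x,j_x)$ is fixed for each $x$, the quantity to be bounded is bilinear in $(\nu,\mu)$.

Its maximum is attained when $\nu$ has mass $1/P$ at each point of a set $D$, and $\mu$ has mass $1/P$ at each point $(y,f(y))$ with $y\in E$. Here $|D|,|E|\le P$ and $f:E\to A_{\ell-1}$. It therefore suffices to prove, for all such configurations, that
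$$\sum_{x\in D,\,y\in E}F(x,y,a_x)\,\chi_{j_x}(\tilde x_x,f(y))\le CBm^{-2}P^2.\tag{7.1}$$
The number of configurations is at most
$$\big(1+|A_{\ell-1}|^2|A_\ell|(k+1)\big)^P\big(1+|A_{\ell-1}|^2\big)^P\le e^{CPkB}.$$

**Step 2.** Fix a configuration, and call $(\tilde x_x,f(y))$ the *image* of $(x,y)$. The terms indexed by pairs equal to their own image are independent. If $j_x=0$, such a term has mean zero. Otherwise, writing $a=a_x$ and $j=j_x$, its mean is at most
$$\Pr\Big(\Big|\sum_{l\ne j}a_l\chi_l(x,y)\Big|<B\Big).$$
Erdős' inequality [8] states that a sum of $k-1$ independent uniform signs, with coefficients of absolute value at least $1$, lies in a given open interval of length $2$ with probability at most $2^{1-k}\binom{k-1}{\lfloor(k-1)/2\rfloor}$. So the mean is at most $CB/\sqrt k=CB/m^2$.

**Step 3.** Join each remaining pair to its image, whenever the image is also one of the remaining pairs. Every subgraph has at most as many edges as vertices, and hence has a vertex of degree at most two. The graph is therefore $3$-colorable.

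Fix one color class and condition on $\chi$ outside it. All images of its pairs lie outside the class. So its terms in (7.1) are conditionally independent uniform signs.

**Step 4.** We have split (7.1) into four sums, each with at most $P^2$ terms. By Hoeffding's inequality, each sum exceeds its mean by $tP^2$ with probability at most $e^{-t^2P^2/2}$. Take
$$t=C'\sqrt{kB/P}=C'\sqrt B/m^2$$
with $C'$ large. A union bound over the configurations shows that, with positive probability, (7.1) holds for all of them. ◇
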